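# The Critical Dimension Exponent for the Matrix Tensor Product Formula Is 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reeves gave a formula that approximates the mutual information per row in the matrix tensor product model. For an $n\times d$ signal with independent rows of norm at most $\sqrt d$ and a coupling matrix of bounded spectral norm, he showed that its additive error vanishes when $d=O(n^\alpha)$ with $\alpha<1/20$. This paper shows that the critical exponent for this class of models is $1/3$. If the coupling matrix has norm at most $\kappa$, where $\kappa\ge1$, and $d$ exceeds a universal constant, then the worst-case error is of order $\sqrt{\kappa d^3/n}+\kappa d^2/n$, up to a factor $\log^{3/2}(2\kappa d)$. The lower bound holds with i.i.d. rows. For $n\ge\kappa d$, we also show that no formula based only on the linear model, the second moment matrix and the coupling matrix has an error of smaller order over the class.

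The matching upper bound allows arbitrary, possibly non-convex, couplings. Its proof combines an exact cavity inequality with a leave-one-out estimate of the overlap matrix.

## 1 Introduction

Single-letter formulas reduce a high-dimensional inference problem to a problem about one row of the signal. Reeves [1] proved such a formula for the matrix tensor product model, which contains the spiked Wigner, spiked Wishart and multiview models. His error bound is explicit in both dimensions of the signal. It is of order $d^4n^{-1/5}$, so the number of columns may grow polynomially with the number of rows. He remarked that this rate is unlikely to be optimal.

This paper determines how far the bound can be improved under the same hypotheses. We construct models in which the formula fails as soon as $d$ is of order $n^{1/3}$. We also prove that no model in the class fails earlier, apart from a logarithmic factor.

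### 1.1 The model and its approximation formula

Let $\boldsymbol X$ be a random $n\times d$ matrix with rows $X_i$, and let $\boldsymbol Z=(Z_1,\dots,Z_n)$ be side information. For $R\in\mathbb S_+^d$ and $S\in\mathbb S_+^{d^2}$, one observes
$$\boldsymbol Y_{R,S}=\big(\boldsymbol XR^{1/2}+\boldsymbol W,\ \ n^{-1/2}\boldsymbol X^{\otimes2}S^{1/2}+\boldsymbol W'\big),$$
where the noise matrices are standard Gaussian and independent of everything else. Put
$$\mathcal I_n(R,S)=\tfrac1nI(\boldsymbol X;\boldsymbol Y_{R,S}\mid\boldsymbol Z),\qquad \Sigma=\mathbb E[\tfrac1n\boldsymbol X^\top\boldsymbol X].$$
The function $\mathcal I_n(R)=\mathcal I_n(R,0)$ describes the *linear model*. The formula of [1] is
$$\hat{\mathcal I}_n(R,S)=\min_{0\preceq Q\preceq\Sigma}\ \sup_{\tilde R\succeq0}\Big\{\mathcal I_n(R+\tilde R)+\tfrac12\big\langle S,\mathbb E[(\tfrac1n\boldsymbol X^\top\boldsymbol X)^{\otimes2}]-Q^{\otimes2}\big\rangle-\tfrac12\langle\tilde R,\Sigma-Q\rangle\Big\}.$$

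**Definition 1.** A model is *$\kappa$-admissible* if the pairs $(X_i,Z_i)$ are independent, $\|X_i\|\le\sqrt d$ almost surely, and $\|S\|\le\kappa$. The *worst-case error* $\mathcal E(n,d,\kappa)$ is the supremum of $|\mathcal I_n(R,S)-\hat{\mathcal I}_n(R,S)|$ over these models and all $R$.

The hypothesis $\|X_i\|\le\rho\sqrt d$ of [1] reduces to this one by rescaling, with $\kappa=\max(1,\rho^4\|S\|)$. Theorem 1 of [1] states that $\mathcal E(n,d,\kappa)\le C\kappa d^4n^{-1/5}$ for $\kappa\ge1$.

### 1.2 Overview of contributions

For $\kappa\ge1$ and $d$ above a universal constant, Theorems 1 and 2 determine $\mathcal E(n,d,\kappa)$ up to a logarithmic factor that does not depend on $n$. Theorem 3 shows that the obstruction is not specific to the expression $\hat{\mathcal I}_n$. The proofs use three ideas.

- **Rare rows at a phase transition.** A fraction of order $1/d$ of the rows supplies a common signal-to-noise ratio to order $d$ scalar problems, each placed at a discontinuous transition. The number of these rows has relative fluctuation $\sqrt{d/n}$. This produces an error of order $d\sqrt{d/n}$.

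- **An exact cavity inequality.** Concavity of the mutual information bounds the effect of adding a row, with no remainder. The supremum over $\tilde R$ appears directly, so no approximate fixed-point equation is needed.

- **Leave-one-out control of the overlap.** Revealed rows act as a validation sample for the posterior mean. With about $K$ of them, the relevant variance is of order $1/K$. A weighted Cauchy–Schwarz inequality turns this into a bound on an indefinite quadratic form, with the required power of $d$.

### 1.3 Related work

For fixed $d$, limits for spiked matrices were obtained by Lelarge and Miolane [2] and Miolane [3], among others. The limit in [1] was extended to tensors by Chen, Mourrat and Xia [4], and to more general interactions by Rossetti and Reeves [5]. The Hamilton–Jacobi method gives rates for fixed $d$ [6, 7]; for instance, Chen and Xia [7] obtain $n^{-1/14}$ in an integrated norm for a class of models. Barbier, Ko and Rahman [8] prove a scalar formula for spiked Wigner models with i.i.d. entries and $d=o(\sqrt{\log n})$. They normalize by $nd$, which is a weaker notion of accuracy than the one in [1] and here. We know of no published improvement of the exponent $1/20$ for the class in Definition 1, and no published upper limit on it.

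Several ingredients come from earlier work. Concavity of the Gaussian mutual information [9] was used to treat non-convex models in [4]; see also [10]. The recursion in the number of rows follows Aizenman, Sims and Starr [11]. Revealing variables to weaken correlations is the pinning method [12, 13]. Bounding the leave-one-out variance through stability comes from learning theory [14, 15]. Discontinuous transitions for unbalanced two-point priors appear in [2], and the sensitivity of such transitions to disorder is a classical theme in physics [16].

### 1.4 Notation

We write $\mathbb S^d$ and $\mathbb S_+^d$ for the symmetric and the positive semidefinite matrices, $\preceq$ for the Loewner order, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

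## 2 Statement of main results

### 2.1 The worst-case error

**Theorem 1 (Lower bound).** There is a universal $d_0$ such that, for all $n\ge1$, $d\ge d_0$ and $\kappa\ge1$, some $\kappa$-admissible model with i.i.d. pairs $(X_i,Z_i)$ and diagonal $S$ satisfies
$$\hat{\mathcal I}_n(0,S)-\mathcal I_n(0,S)\ \ge\ c\Big(\sqrt{\frac{\kappa d^3}{n}}+\frac{\kappa d^2}{n}\Big).$$

**Theorem 2 (Upper bound).** For all $n,d\ge1$ and $\kappa\ge1$, every $\kappa$-admissible model satisfies
$$-\frac{\kappa d^2}{n}\ \le\ \hat{\mathcal I}_n(R,S)-\mathcal I_n(R,S)\ \le\ C\log^{3/2}(2\kappa d)\sqrt{\frac{\kappa d^3}{n}}+\frac{\kappa d^2}{n}.$$

Together these results identify the critical exponent.

**Corollary 1.** Fix $\kappa\ge1$. As $n\to\infty$, the error $\mathcal E(n,d_n,\kappa)$

1. tends to zero if $d_n=o(n^{1/3}/\log n)$;
2. stays bounded away from zero if $\liminf d_n/n^{1/3}>0$;
3. tends to infinity if $d_n/n^{1/3}\to\infty$.

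Parts 2 and 3 hold even for i.i.d. rows with $R=0$ and no side information.

These are worst-case statements, and a particular prior may permit larger $d$. We do not settle the logarithmic factor or the regime $\kappa\ll1$.

### 2.2 Other formulas based on the linear model

**Theorem 3.** There is a universal $d_0$ with the following property. For $d\ge d_0$, $\kappa\ge1$ and $n\ge\kappa d$, there are two $\kappa$-admissible models with the same $S$, the same $\Sigma$ and the same function $R\mapsto\mathcal I_n(R)$, whose values of $\mathcal I_n(0,S)$ differ by at least $c\sqrt{\kappa d^3/n}$.

Any approximation computed from $n$, $S$, $\Sigma$ and the linear model therefore has error at least $\frac c2\sqrt{\kappa d^3/n}$ on one of the two models.

## 3 Properties and examples

### 3.1 A tangent inequality

We use the following known fact [9, 17]. For a bounded random vector $X$, the map $R\mapsto I(X;R^{1/2}X+W)$ is concave on the positive semidefinite cone. Its gradient is half the MMSE matrix and is continuous up to the boundary.

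**Lemma 1.** Let $g_0,g_1$ be bounded vector-valued functions of $X$, and let $Y_k=g_k(X)+W_k$ with standard Gaussian noise. Then
$$I(X;Y_0)\le I(X;Y_1)+\tfrac12\operatorname{mmse}(g_0(X)\mid Y_1)-\tfrac12\operatorname{mmse}(g_1(X)\mid Y_1).\tag{1}$$
In particular:

(i) $\operatorname{mmse}(g_1(X)\mid Y_1)\le2I(X;Y_1)$.

(ii) If $\|g_0(x)-g_0(y)\|\le\|g_1(x)-g_1(y)\|$ for all $x,y$, then $I(X;Y_0)\le I(X;Y_1)$.

*Proof.* The mutual information of the channel with mean $(\sqrt t\,g_0,\sqrt{1-t}\,g_1)$ is concave in $t\in[0,1]$. Its tangent at $t=0$ gives (1). For (i), take $g_0=0$. For (ii), recall that the MMSE is half the expected squared distance between two independent posterior samples. ∎

The lemma also applies under a conditional law. In that case $g_0$ and $g_1$ may depend on the conditioning variables.

### 3.2 An alternative characterization

This subsection sets up the proof of Theorem 2. Moving $\boldsymbol Y_{R,0}$ into the side information preserves admissibility and subtracts $\mathcal I_n(R)$ from both $\mathcal I_n$ and $\hat{\mathcal I}_n$. We may therefore take $R=0$. We also replace $(\boldsymbol X,S)$ by $(\boldsymbol X/\sqrt d,\,d^2S)$, which changes neither quantity. Thus **$\|X_i\|\le1$ here and in Sections 4.2, 5 and 6**, where $\mathcal I_n$ and $\hat{\mathcal I}_n$ denote the values at $(0,S)$. Put
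$$\lambda=2\kappa d^2,\qquad L=\log(e\lambda),\qquad H=\tfrac d2\log(1+2\lambda/d)\le\tfrac12dL,\qquad \eta_b=L^{3/2}\sqrt{\lambda d/b}.$$
Define
$$f(x,y)=\big(S^{1/2}(x\otimes y),\,S^{1/2}(y\otimes x)\big),\qquad [M,M']=\langle S,M\otimes M'+M'\otimes M\rangle .$$
Then $\|f(x,y)\|^2=[xx^\top,yy^\top]\le\lambda\|x\|^2\|y\|^2$, and so
$$0\le[M,M']\le\lambda\operatorname{tr}M\operatorname{tr}M'\qquad\text{for }M,M'\succeq0.\tag{2}$$

For $\tau\in[n]$, let $P_\tau$ be the law of $(X_\tau,Z_\tau)$. Put $\Sigma_\tau=\mathbb EX_\tau X_\tau^\top$ and $I_\tau(R)=I(X_\tau;R^{1/2}X_\tau+W\mid Z_\tau)$. Let $M_\tau(R)=2\nabla I_\tau(R)$ be the MMSE matrix, and let $Q_\tau(R)=\Sigma_\tau-M_\tau(R)$. A subscript $\nu$ denotes the average under a probability measure $\nu$ on $[n]$. A set $U\subseteq[n]$ stands for the uniform measure on $U$. Define
$$I_\nu^\#(M)=\sup_{R\succeq0}\{I_\nu(R)-\tfrac12\langle R,M\rangle\},$$
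$$\hat J_\nu=\min_{0\preceq M\preceq\Sigma_\nu}\Big\{I^\#_\nu(M)+\tfrac14[\Sigma_\nu,\Sigma_\nu]-\tfrac14[\Sigma_\nu-M,\Sigma_\nu-M]\Big\},\tag{3}$$
and write $\hat J=\hat J_{[n]}$. By independence and (2),
$$|\hat{\mathcal I}_n-\hat J|=\frac1{4n^2}\Big|\sum_i\big(\mathbb E\,[X_iX_i^\top,X_iX_i^\top]-[\Sigma_i,\Sigma_i]\big)\Big|\le\frac{\lambda}{4n}.\tag{4}$$

**Lemma 2.** We have $\hat J_\nu=\inf_{R\succeq0}\Phi_\nu(R)$, where
$$\Phi_\nu(R)=I_\nu(R)-\tfrac12\langle R,M_\nu(R)\rangle+\tfrac14[\Sigma_\nu,\Sigma_\nu]-\tfrac14[Q_\nu(R),Q_\nu(R)].$$
Moreover, $0\le\hat J_\nu\le H$ and $\mathcal I_n\le\hat J+\lambda/(4n)$.

*Proof.* We omit $\nu$. By concavity, $\Phi(R)$ is the objective in (3) at $M=M(R)$. Hence $\hat J\le\inf\Phi$.

Conversely, fix $M$ and $\epsilon>0$. Since $I(R)$ grows at most logarithmically, the function $I(R)-\frac12\langle R,M+\epsilon I_d\rangle$ has a maximizer $R_\epsilon$. The optimality conditions are
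$$M(R_\epsilon)\preceq M+\epsilon I_d,\qquad\langle R_\epsilon,M(R_\epsilon)\rangle=\langle R_\epsilon,M+\epsilon I_d\rangle.$$
The second gives $I^\#(M(R_\epsilon))\le I^\#(M)$. The first, with (2), gives $[\Sigma-M,\Sigma-M]\le[Q(R_\epsilon),Q(R_\epsilon)]+O(\epsilon)$. Letting $\epsilon\to0$ proves the identity.

Both $I^\#(M)$ and the difference of brackets in (3) are nonnegative, so $\hat J\ge0$. Also,
$$[\Sigma,\Sigma]-[Q,Q]=[\Sigma+Q,\Sigma-Q]\le2\lambda\operatorname{tr}(\Sigma-Q).$$
Hence $\Phi(2\lambda I_d)\le I(2\lambda I_d)\le H$, by the Gaussian capacity bound.

Finally, apply (1) with the tensor channel as $Y_0$ and the linear channel at $R$ as $Y_1$. The posterior given $Y_1$ is a product measure. For $i\ne j$, the MMSE of $f(X_i,X_j)$ is therefore $[\Sigma_i,\Sigma_j]-[Q_i(R),Q_j(R)]$. This expression is also nonnegative for $i=j$. Each $S^{1/2}(X_i\otimes X_i)$ has MMSE at most $\lambda/2$. Summing gives $\mathcal I_n\le\Phi_{[n]}(R)+\lambda/(4n)$. ∎

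### 3.3 A scalar example

For the constructions we use the relative entropy form of [1]:
$$\mathcal D_n(R,S)=\tfrac12\langle R,\Sigma\rangle+\tfrac12\big\langle S,\mathbb E(\tfrac1n\boldsymbol X^\top\boldsymbol X)^{\otimes2}\big\rangle-\mathcal I_n(R,S),$$
$$\hat{\mathcal D}_n(R,S)=\max_{0\preceq Q\preceq\Sigma}\ \inf_{\tilde R\succeq0}\big\{\mathcal D_n(R+\tilde R,0)+\tfrac12\langle S,Q^{\otimes2}\rangle-\tfrac12\langle\tilde R,Q\rangle\big\}.\tag{5}$$
With these definitions, $\hat{\mathcal I}_n-\mathcal I_n=\mathcal D_n-\hat{\mathcal D}_n$.

Let $V$ equal $2$ with probability $1/5$ and $-1/2$ otherwise. Its first three moments are $0$, $1$ and $3/2$. For $s>0$, put
$$\psi(\gamma)=\frac\gamma2-I(V;\sqrt\gamma V+W),\qquad\phi(r)=\max_{\gamma\ge0}\Big\{\psi(\gamma)-\frac{(\gamma-r)^2}{8s}\Big\}.$$
The next result, proved in the Appendix, gives a kink of $\phi$ at a strictly positive point.

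**Lemma 3.** There are constants $s\in(0,1)$, $r_*>0$, $c_*>0$ and $a_*\in\mathbb R$ such that
$$\phi(r)\ge\phi(r_*)+a_*(r-r_*)+c_*|r-r_*|\qquad\text{for all }r\ge0.$$

Fix these constants. Let $\mathcal D_n^{\rm sc}(r)$ denote $\mathcal D_n(r,s)$ for the model with $d=1$, i.i.d. entries distributed as $V$, and no side information.

**Lemma 4.** For all $n$ and $r\ge0$, we have $\mathcal D_n^{\rm sc}(r)\ge\phi(r)$.

*Proof.* Apply (1) with the linear channel at $\gamma$ as $Y_1$, and let $q=2\psi'(\gamma)\le1$. The posterior mean of $V_i$ has second moment $q$. The posterior mean of $V_iV_j$ has second moment $q^2$ if $i\neq j$, and at least $1$ if $i=j$. Therefore
$$\mathcal D_n^{\rm sc}(r)\ge\psi(\gamma)+\tfrac12(r-\gamma)q+\tfrac s2q^2\ge\psi(\gamma)-\frac{(\gamma-r)^2}{8s}.$$
Now maximize over $\gamma$. ∎

## 4 Proofs of main results

### 4.1 Proof of Theorem 1

**The case $n\ge\kappa d$.** Here the first term in the bound dominates. Set
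$$m=\lfloor d/5\rfloor,\qquad\ell=\Big\lceil\frac{r_*n}{\kappa m}\Big\rceil,\qquad p=\frac\ell n,\qquad\sigma=\frac{r_*}{mp}\le\kappa .$$
Then $1\le\ell\le Cn/(\kappa d)$, so $p\le C/d\le1/2$ for $d\ge d_0$. Let the $Z_i$ be Bernoulli$(p)$ and let the $V_{ia}$ be copies of $V$, all independent. With coordinates indexed from $0$, define
$$X_i=(\sqrt m\,Z_i,\ V_{i1},\dots,V_{im},\ 0,\dots,0).$$
Let $S$ be diagonal, with entry $\sigma$ at $e_0\otimes e_a$ and entry $s$ at $e_a\otimes e_a$ for $1\le a\le m$, and zeros elsewhere. Since $\|X_i\|^2\le5m\le d$, the model is $\kappa$-admissible.

We first bound the formula. Every feasible $Q$ in (5) has $\sigma Q_{00}\le\sigma mp=r_*$. Choose $\tilde R$ diagonal, with entry $r_*+2sQ_{aa}$ for $1\le a\le m$ and zeros elsewhere. The objective in (5) is then at most $\sum_{a=1}^m\{\psi(r_*+2sQ_{aa})-\frac s2Q_{aa}^2\}$. Hence
$$\hat{\mathcal D}_n(0,S)\le m\,\phi(r_*).\tag{6}$$

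We next evaluate the model. Its informative observations have means $\sqrt{\sigma m/n}\,Z_iV_{ja}$ and $\sqrt{s/n}\,V_{ia}V_{ja}$. Let $T=\sum_iZ_i$. Given $\boldsymbol Z$, the problem splits into $m$ independent scalar models, each with linear signal-to-noise ratio $\sigma mT/n=r_*T/\ell$. Since $\mathbb ET=\ell$, Lemmas 3 and 4 give
$$\mathcal D_n(0,S)=m\,\mathbb E\,\mathcal D_n^{\rm sc}(r_*T/\ell)\ \ge\ m\,\phi(r_*)+\frac{mc_*r_*}{\ell}\,\mathbb E|T-\ell|.$$
The variance $v$ of $T$ satisfies $v\ge\ell/2\ge1/2$, and $\mathbb E(T-\ell)^4\le3v^2+v\le5v^2$. By Hölder's inequality, $\mathbb E|T-\ell|\ge\sqrt{v/5}$. Thus
$$\mathcal D_n(0,S)-m\,\phi(r_*)\ \ge\ \frac{cm}{\sqrt\ell}\ \ge\ c\sqrt{\kappa d^3/n}.\tag{7}$$
Combining (6) and (7) proves the claim.

**The case $n<\kappa d$.** Here the second term dominates. Take $Z_i$ Bernoulli$(1/2)$ and $X_i=\sqrt d\,Z_ie_0$. Let $S$ have a single nonzero entry, equal to $\kappa$, on the diagonal at $e_0\otimes e_0$. All the conditional mutual informations vanish, while
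$$\hat{\mathcal I}_n(0,S)=\tfrac12\kappa d^2\operatorname{Var}\Big(\frac1n\sum_iZ_i\Big)=\frac{\kappa d^2}{8n}.$$
This completes the proof. ∎

### 4.2 Proof of Theorem 2

The left inequality follows from (4) and Lemma 2. For the right inequality, it suffices to prove
$$\mathcal I_n\ge\hat J-C\eta_n.\tag{8}$$
The main step is the following result, which is proved in Section 5.

**Proposition 1.** Let $\theta\ge0$. Suppose that, for each $b\le n$, a uniformly random $b$-subset $U$ of $[n]$ satisfies $\mathbb E\hat J_U\ge\hat J-\theta\eta_b$. Then $\mathcal I_n\ge\hat J-(C+2\theta)\eta_n$.

If the pairs $(X_i,Z_i)$ are i.i.d., then $\hat J_U=\hat J$, and (8) follows with $\theta=0$. We now use this special case to verify the hypothesis in general.

Draw $\tau_1,\dots,\tau_b$ independently and uniformly from $[n]$, and let $\nu$ be their empirical measure. Consider the $b$-row model in which row $i$ has law $P_{\tau_i}$ and $\tau_i$ is part of its side information. This model is i.i.d., and its value of (3) is $\hat J$. Apply (8) to it, and then apply Lemma 2 conditionally on $\tau_1,\dots,\tau_b$. This gives
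$$\hat J-C\eta_b\le\mathbb E\hat J_\nu+\lambda/(4b).$$

Choose $U$ uniformly among the $b$-subsets that contain $\tau_1,\dots,\tau_b$. By symmetry, $U$ is uniformly distributed and $\mathbb E[\nu\mid U]$ is uniform on $U$. The measure $\mathbb E[\nu\otimes\nu\mid U]$ is constant on the diagonal of $U^2$ and constant off it, and its diagonal mass is $\frac1b+(1-\frac1b)\frac1n$. It is therefore within $1/n$ of the uniform measure on $U^2$ in total variation.

For fixed $R$, the function $\Phi_\nu(R)$ is a linear function of $\nu$ plus a quadratic form whose kernel takes values in $[0,\lambda/4]$. Consequently $\mathbb E[\Phi_\nu(R)\mid U]\le\Phi_U(R)+\lambda/(4n)$, and Lemma 2 gives $\mathbb E\hat J_\nu\le\mathbb E\hat J_U+\lambda/(4n)$. Since also $\hat J-\mathbb E\hat J_U\le H$, we obtain
$$\hat J-\mathbb E\hat J_U\le C\eta_b+\min(H,\lambda/b)\le C\eta_b+\sqrt{H\lambda/b}\le C\eta_b .$$
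Proposition 1 now gives (8). ∎

### 4.3 Proofs of Theorem 3 and Corollary 1

For Theorem 3, take the first model of Section 4.1. Form a second model by setting $Z_i=1$ for $i\le\ell$ and $Z_i=0$ otherwise. The two models have the same $S$ and $\Sigma$. They have the same linear model, because coordinate $0$ is known in both. They also have the same value of $\mathcal I_n(0,S)+\mathcal D_n(0,S)$, because the expected signal energy given $\boldsymbol Z$ is affine in $T$.

In the second model, $\mathcal D_n(0,S)=m\mathcal D_n^{\rm sc}(r_*)$. Apply Theorem 2 with $d=1$ to the rescaled scalar model, and choose $\tilde R=2sQ$ in (5). This gives $\mathcal D_n^{\rm sc}(r_*)\le\phi(r_*)+C/\sqrt n$. By (7), the two mutual informations differ by at least $c\sqrt{\kappa d^3/n}-Cd/\sqrt n$. Enlarging $d_0$ completes the proof. ∎

Parts 1–3 of Corollary 1 follow from Theorems 1 and 2. Now remove the side information from the models of Section 4.1. Since $Z_i$ is a function of $X_i$, every $\mathcal I_n(R,S)$ increases by an amount between zero and the entropy of $Z_1$. The same then holds for $\hat{\mathcal I}_n$. In the first model this entropy is $O(d^{-1}\log d)$. In the second it is $\log2$, while the gap exceeds $d/8$. In both cases the change is negligible. ∎

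## 5 Cavity recursion: Proof of Proposition 1

If $n<144\lambda/d$, then $\hat J\le H\le6\eta_n$ and there is nothing to prove. Otherwise put $K=\lceil\sqrt{\lambda n/d}\,\rceil$. Then
$$2\le\lambda/d\le K\le n/6,\qquad\lambda/K\le\eta_n/L^{3/2},\qquad HK/n\le\eta_n.\tag{9}$$

### 5.1 Hidden and revealed rows

Relabel the rows by a uniformly random permutation $\pi$, so that row $i$ has law $P_{\pi(i)}$, and append the label $\pi(i)$ to $Z_i$. The rows are now exchangeable, and $\mathcal I_n$ is unchanged. At strength $t$, each pair $\{i,j\}$ of distinct rows yields the observation $\sqrt t\,f(X_i,X_j)$ in standard Gaussian noise. The original model contains these observations at $t=1/n$.

Let $B$ (the hidden rows) and $A$ (the revealed rows) be disjoint sets. Let $\mathcal G(B,A)$ be the $\sigma$-algebra generated by $Z_{A\cup B}$, by $X_A$, and by the pair observations within $A\cup B$. For $|B|=N$ and $|A|=k$, we use two quantities:

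- $J(N,k,t)$ is the mutual information between $X_B$ and these pair observations, given $(Z_{A\cup B},X_A)$.
- $\mathsf e(N,k,t)$ is the MMSE of $f(X_i,X_j)$ given $\mathcal G(B,A)$, for distinct $i,j\in B$.

If $t\le1/N$ and all rows lie in the unit ball, then
$$t\sum_{i<j\le N}\|f(x_i,x_j)-f(y_i,y_j)\|^2\le2\lambda\sum_{i\le N}\|x_i-y_i\|^2.$$
Comparing with the linear channel at $2\lambda I_d$ and using both parts of Lemma 1 gives
$$t\binom N2\mathsf e(N,0,t)\le2J(N,0,t)\le2NH.\tag{10}$$

### 5.2 Adding a row

Fix $3\le N\le n-4K$, the strength $t=1/N$, and a set $B$ of size $N-2$. For $a\notin A\cup B$, define
$$\mu_a(B,A)=\mathbb E[X_a\mid\mathcal G(B\cup\{a\},A)].$$
As rows are added to $A$, these estimates form a martingale in the unit ball. Write $\delta_k$ for the increment from $|A|=k-1$ to $|A|=k$. Then
$$\textstyle\sum_k\mathbb E\|\delta_k\|^2\le1.\tag{11}$$

Let $|A|=k\le2K$, and let $i,j$ be distinct rows outside $A\cup B$. Abbreviate $\mathcal G=\mathcal G(B,A)$ and $\mu_a=\mu_a(B,A)$. The set $U=[n]\setminus\pi(A\cup B)$ of unused labels is $\mathcal G$-measurable, and $|U|\ge2K+2$. Put
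$$M=\mathbb E[(X_i-\mu_i)(X_i-\mu_i)^\top\mid\mathcal G],$$
so that $0\preceq M\preceq\Sigma_U$.

**Lemma 5.** We have
$$J(N,k,\tfrac1N)-J(N-1,k,\tfrac1{N-1})\ge\mathbb E\,I_U^\#(M)+\tfrac14\mathsf e(N,k,t).$$

*Proof.* Let $t'=1/(N-1)$. Let $R\succeq0$ be $\mathcal G$-measurable and take finitely many values. We apply (1) conditionally on $(\mathcal G,Z_i,Z_j)$, with all pairs taken inside $A\cup B\cup\{i,j\}$.

Channel 1 observes the pairs that contain $i$ or $j$, at strength $t$. Channel 0 observes three things:

- the pairs within $A\cup B$, with fresh noise, at strength $t'-t$;
- the pairs that contain $j$ but not $i$, at strength $t'$;
- the vector $R^{1/2}X_i$.

Add the information carried by the pair observations already in $\mathcal G$. The total for channel 1 is $J(N,k,t)$. The total for channel 0 is $J(N-1,k,t')+\mathbb EI_U(R)$, because strengths add and row $i$ is decoupled.

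Write $\mathsf e=\mathsf e(N,k,t)$, and let $\mathsf e'$ be the corresponding MMSE for a pair with one hidden and one revealed row. The pairs contribute
$$(t'-t)\Big\{\binom{N-1}2\mathsf e+(N-1)k\,\mathsf e'\Big\}-t\big\{(N-1)\mathsf e+k\,\mathsf e'\big\}=-\frac{\mathsf e}2$$
to the difference of the two MMSEs in (1). The linear term contributes at most $\mathbb E\langle R,M\rangle$, because $\mu_i$ can be computed under channel 1. Hence
$$J(N,k,t)-J(N-1,k,t')\ge\mathbb E\big\{I_U(R)-\tfrac12\langle R,M\rangle\big\}+\tfrac14\mathsf e.$$
Optimize $R$ over increasing finite sets with dense union, and apply monotone convergence. ∎

### 5.3 The error on a pair

For $z=(x,\mu)$ and $z'=(x',\mu')$ in $\mathbb R^{2d}$, define the bilinear map
$$F(z,z')=f(x,x')-f(\mu,\mu').$$
It satisfies $\|F(z,z')\|^2\le\lambda\|z\|^2\|z'\|^2$. Let $[\cdot,\cdot]_*$ be the symmetric bilinear form on $\mathbb S^{2d}$ determined by $[zz^\top,z'z'^\top]_*=\|F(z,z')\|^2$.

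Let $\mathcal H_A=\mathcal G(\emptyset,A\cup B)$, which adds the true values of the hidden rows to $\mathcal G$. Put
$$z_a(A)=(X_a,\mu_a(B,A)),\qquad G=\mathbb E[z_i(A)z_i(A)^\top\mid\mathcal H_A],\qquad\Delta_k=G-\mathbb E[G\mid\mathcal G].$$
We will repeatedly use the following property of the construction.

> **(P)** Given $\mathcal H_A$, the labels of the rows outside $A\cup B$ are a uniformly random ordering of $U$. Given these labels as well, those rows, each with its side information and its observations against $A\cup B$, are independent. The law of each is determined by $\mathcal H_A$ and its own label.

**Lemma 6.** We have
$$\mathsf e(N,k,t)\ge\mathbb E\big\{[\Sigma_U,\Sigma_U]-[\Sigma_U-M,\Sigma_U-M]\big\}+\mathbb E\,[\Delta_k,\Delta_k]_*-4\lambda\,\mathbb E\|\delta_{k+1}\|^2-\frac{2\lambda}K.$$

*Proof.* Let $\mathcal A=\mathcal G(B\cup\{i,j\},A)$. Put $\mu_i^+=\mu_i(B,A\cup\{j\})=\mathbb E[X_i\mid\mathcal A,X_j]$, and define $\mu_j^+$ symmetrically. By the tower property,
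$$\mathbb E[f(X_i,X_j)\mid\mathcal A]-f(\mu_i,\mu_j)=\mathbb E\big[f(X_i,\mu_j^+-\mu_j)+f(\mu_i^+-\mu_i,\mu_j)\,\big|\,\mathcal A\big].$$
The right side has mean square at most $4\lambda\mathbb E\|\delta_{k+1}\|^2$. By orthogonality,
$$\mathsf e(N,k,t)\ge\mathbb E\|F(z_i(A),z_j(A))\|^2-4\lambda\mathbb E\|\delta_{k+1}\|^2.$$

Drawing the labels of $i$ and $j$ with replacement changes their law by $1/|U|$ in total variation. Since $0\le\|F\|^2\le4\lambda$ here, property (P) gives
$$\mathbb E\|F(z_i(A),z_j(A))\|^2\ge\mathbb E\,[G,G]_*-2\lambda/K.$$
With $\bar G=\mathbb E[G\mid\mathcal G]$, we have $\mathbb E\,[G,G]_*=\mathbb E\,[\bar G,\bar G]_*+\mathbb E\,[\Delta_k,\Delta_k]_*$. The upper left block of $\bar G$ is $\Sigma_U$, and its other three blocks equal $\Sigma_U-M$. Expanding the square gives $[\bar G,\bar G]_*=[\Sigma_U,\Sigma_U]-[\Sigma_U-M,\Sigma_U-M]$. ∎

### 5.4 Summing the increments

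The form $[\cdot,\cdot]_*$ can be indefinite, so the term containing $\Delta_k$ cannot be dropped. It is controlled by the next result, which is proved in Section 6.

**Proposition 2.** If $k$ is uniform on $\{K+1,\dots,2K\}$, then $\big|\mathbb E\,[\Delta_k,\Delta_k]_*\big|\le C\eta_n$.

Average Lemmas 5 and 6 over this choice of $k$. Using (3), (9), (11) and Proposition 2, we obtain
$$\mathbb E_k\big\{J(N,k,\tfrac1N)-J(N-1,k,\tfrac1{N-1})\big\}\ge\mathbb E\hat J_U-C\eta_n.$$
Let $N_0=n-4K$. Given $k$, the set $U$ is a uniformly random subset of a fixed size, and this size is at least $N_0-N+1$. By hypothesis, $\mathbb E\hat J_U\ge\hat J-\theta\eta_{N_0-N+1}$. Summing over $3\le N\le N_0$ and using $\sum_{b\le n}\eta_b\le2n\eta_n$ yields
$$\mathbb E_kJ(N_0,k,1/N_0)\ge(N_0-2)\hat J-(C+2\theta)n\eta_n.$$
The chain rule and concavity in $t$ give
$$n\mathcal I_n\ge J(N_0,k,1/n)\ge\frac{N_0}nJ(N_0,k,1/N_0).$$
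Finally, $N_0(N_0-2)/n^2\ge1-9K/n$, and $K\hat J/n\le\eta_n$ by (9). This proves Proposition 1. ∎

## 6 Overlap fluctuations: Proof of Proposition 2

Keep $N$, $t$ and $B$ fixed. Choose nested sets $A_k$ of size $k$ that avoid $B\cup\{i\}$. Write $\mu^k=\mu_i(B,A_k)$, $z^k=(X_i,\mu^k)$ and $\delta_k=\mu^k-\mu^{k-1}$.

### 6.1 Leave-one-out variance bound

Fix $\Theta\in\mathbb S^{2d}$. Put $h_a(A)=z_a(A)^\top\Theta z_a(A)$ and
$$\alpha_k=\mathbb E\,h_i(A_k)^2,\qquad\beta_k=\mathbb E\big(h_i(A_k)-h_i(A_{k-1})\big)^2.$$

**Lemma 7.** For $K<k\le2K$,
$$\mathbb E\langle\Theta,\Delta_k\rangle^2\le12\Big(\beta_k+\beta_{k-1}+\frac{\alpha_{k-1}+\alpha_{k-2}}K\Big).$$

*Proof.* Let $g(A)=\mathbb E[h_a(A)\mid\mathcal H_A]$, which is the same for all $a\notin A\cup B$. Let $D_a(A)=h_a(A)-g(A)$.

We first account for sampling without replacement. Suppose $|A|=r<2K$. By (P), $g(A)$ is the mean over $\tau\in U$ of $\gamma_\tau=\mathbb E[h_a(A)\mid\mathcal H_A,\pi(a)=\tau]$. For another row $b$ outside $A\cup B$, the label of $a$ is uniform on $U\setminus\{\pi(b)\}$ given $\mathcal H_{A\cup\{b\}}$. Therefore
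$$\mathbb E[D_a(A)\mid\mathcal H_{A\cup\{b\}}]=-\frac{\gamma_{\pi(b)}-g(A)}{|U|-1}.$$
Since $|U|-1\ge K$, this implies
$$\mathbb E\,D_a(A)D_b(A)\ge-\frac{\alpha_r}K,\qquad\mathbb E\big(g(A\cup\{b\})-g(A)\big)^2\le2\beta_{r+1}+\frac{2\alpha_r}K.\tag{12}$$

Now let $|A|=k$. For distinct $a,b\in A$, write $D_a=D_a(A\setminus\{a\})$ and $D_a'=D_a(A\setminus\{a,b\})$, and likewise for $b$. The variable $D_a'$ is $\mathcal H_{A\setminus\{b\}}$-measurable, and $D_b$ has conditional mean zero given this $\sigma$-algebra. So $\mathbb ED_a'D_b=0$, and by symmetry $\mathbb ED_aD_b'=0$. By Cauchy–Schwarz and (12),
$$\mathbb ED_aD_b=\mathbb E(D_a-D_a')(D_b-D_b')-\mathbb ED_a'D_b'\le6\beta_{k-1}+\frac{5\alpha_{k-2}}K.$$

The leave-one-out estimate $\hat g=\frac1k\sum_{a\in A}h_a(A\setminus\{a\})$ is $\mathcal G$-measurable, and
$$\hat g-g(A)=\frac1k\sum_{a\in A}D_a+\frac1k\sum_{a\in A}\big(g(A\setminus\{a\})-g(A)\big).$$
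Hence
$$\mathbb E(\hat g-g(A))^2\le2\Big(\frac{\alpha_{k-1}}K+6\beta_{k-1}+\frac{5\alpha_{k-2}}K\Big)+2\Big(2\beta_k+\frac{2\alpha_{k-1}}K\Big).$$
The lemma follows because $\langle\Theta,\Delta_k\rangle=g(A)-\mathbb E[g(A)\mid\mathcal G]$, and the conditional mean has the smallest mean-squared error among $\mathcal G$-measurable estimates. ∎

Let $\zeta_k=z^k-z^{k-1}=(0,\delta_k)$. Then $\beta_k=\mathbb E\big(\zeta_k^\top\Theta(z^k+z^{k-1})\big)^2$. Averaging Lemma 7 over $k$ gives
$$\mathbb E\langle\Theta,\Delta_k\rangle^2\le\frac{24}K\int(u^\top\Theta v)^2\,d\omega(u,v)\qquad\text{for all }\Theta\in\mathbb S^{2d},\tag{13}$$
where $\omega$ is the finite measure
$$\omega=\frac1K\sum_{k=K-1}^{2K-1}\operatorname{Law}(z^k,z^k)+\sum_{k=K}^{2K}\operatorname{Law}(\zeta_k,\ z^k+z^{k-1}).$$

### 6.2 From variances to an indefinite form

**Lemma 8.** Let $\Delta$ be a random element of $\mathbb S^{2d}$ such that $\mathbb E\langle\Theta,\Delta\rangle^2\le\int(u^\top\Theta v)^2d\omega$ for all $\Theta\in\mathbb S^{2d}$. Put $\Lambda=\int(\|v\|^2uu^\top+\|u\|^2vv^\top)\,d\omega$. Then
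$$\big|\mathbb E\,[\Delta,\Delta]_*\big|\le\sqrt{d\lambda\,[\Lambda,\Lambda]_*}.$$

*Proof.* Write $[G,G']_*=\langle\mathcal T(G),G'\rangle$, where $\mathcal T$ is a linear operator on $\mathbb S^{2d}$. Put $u\odot v=\frac12(uv^\top+vu^\top)$. Applying the hypothesis entry by entry shows that $\mathbb E\|\mathcal L\Delta\|_{\rm F}^2\le\int\|\mathcal L(u\odot v)\|_{\rm F}^2\,d\omega$ for every matrix-valued linear map $\mathcal L$.

Let $\Lambda_\epsilon=\Lambda+\epsilon I_{2d}$. First,
$$\mathbb E\|\Delta\Lambda_\epsilon^{-1/2}\|_{\rm F}^2\le\tfrac12\operatorname{tr}(\Lambda_\epsilon^{-1}\Lambda)\le d.$$
Second, polarization gives
$$x^\top\mathcal T(u\odot v)\,y=\tfrac12\langle F(u,x),F(v,y)\rangle+\tfrac12\langle F(v,x),F(u,y)\rangle.$$
Maximizing over unit vectors $x$, we get
$$\|\mathcal T(u\odot v)\,y\|^2\le\tfrac\lambda2\big(\|u\|^2\|F(v,y)\|^2+\|v\|^2\|F(u,y)\|^2\big).$$
Sum over the columns $y$ of $\Lambda_\epsilon^{1/2}$ and integrate. This yields
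$$\mathbb E\|\mathcal T(\Delta)\Lambda_\epsilon^{1/2}\|_{\rm F}^2\le\tfrac\lambda2[\Lambda,\Lambda_\epsilon]_*.$$
Now apply Cauchy–Schwarz to $[\Delta,\Delta]_*=\langle\Delta\Lambda_\epsilon^{-1/2},\mathcal T(\Delta)\Lambda_\epsilon^{1/2}\rangle$ and let $\epsilon\to0$. ∎

### 6.3 Bounding the weight

It remains to show that $[\Lambda,\Lambda]_*$ is of order $d$, up to logarithms. Put $\xi=X_i-\mu^{K-1}$ and $M_0=\mathbb E\xi\xi^\top$.

**Lemma 9.** We have $[\Sigma,M_0]\le CdL$.

*Proof.* Write $[\Sigma,M_0]=\frac1n\sum_l\mathbb E\,[\Sigma_{\pi(l)},\xi\xi^\top]$. The summand with $l=i$ is at most $\lambda$.

For $l\ne i$, choose $B'\subseteq B\setminus\{l\}$ of size $N-3$, and $A'\subseteq A_{K-1}\setminus\{l\}$ of some size $r\le K-2$. Put $\mu=\mu_i(B',A')$ and $\mu^+=\mu_i(B',A'\cup\{l\})$. By (11), applied with $B'$ in place of $B$, we can choose $r$ so that $\mathbb E\|\mu^+-\mu\|^2\le1/(K-1)$.

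Condition on $\pi$. The estimate $\mu$ uses less data than $\mu^{K-1}$, so its error matrix is larger. Moreover, $X_l$ is independent of $(X_i,\mu)$. Therefore
$$\mathbb E\,[\Sigma_{\pi(l)},\xi\xi^\top]\le\mathbb E\|f(X_l,X_i-\mu)\|^2=\mathbb E\|f(X_l,X_i-\mu^+)\|^2+\mathbb E\|f(X_l,\mu^+-\mu)\|^2.$$
The first term on the right is the MMSE of $f(X_l,X_i)$ given a $\sigma$-algebra that contains $\mathcal G(B'\cup\{i,l\},\emptyset)$. By (10), it is at most $\mathsf e(N-1,0,t)\le4NH/(N-2)\le12H$. The second term is at most $\lambda/(K-1)\le2d$. Finally, $\lambda/n\le d$. ∎

Let $\Gamma=\sum_{k=K}^{2K}\|\delta_k\|^2$. Each summand is at most $4$. At any stopping time, the sum of the later terms has conditional mean at most $1$. Stop when the partial sum first exceeds $6r$ and apply Markov's inequality. This gives $\mathbb P(\Gamma>6r+6)\le\frac12\mathbb P(\Gamma>6r)$ for integers $r\ge0$. Hence
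$$\mathbb E(\Gamma-CL)_+\le1/\lambda.\tag{14}$$

Since $\|z^k\|^2\le2$ and $z^k+z^{k-1}=2z^k-\zeta_k$, the definition of $\omega$ gives
$$\Lambda\preceq C\,\mathbb E\Big\{\frac1K\sum_{k=K-1}^{2K-1}z^k(z^k)^\top+\sum_{k=K}^{2K}\big(\|\delta_k\|^2z^k(z^k)^\top+\zeta_k\zeta_k^\top\big)\Big\}.$$
Let $\Lambda_x$, $\Lambda_\mu$ and $\Lambda_\xi$ denote $P\Lambda P^\top$, where $P$ sends $(x,\mu)$ to $x$, to $\mu$ and to $x-\mu$, respectively. Let $\mathcal F_k=\mathcal G(B\cup\{i\},A_k)$. The increment $\delta_k$ is $\mathcal F_k$-measurable, and for $k\ge K-1$,
$$\mu^k(\mu^k)^\top\preceq\mathbb E[X_iX_i^\top\mid\mathcal F_k],\qquad\operatorname{Cov}(X_i\mid\mathcal F_k)\preceq\mathbb E[\xi\xi^\top\mid\mathcal F_k].$$
We also have $\sum_{k=K}^{2K}\mathbb E\delta_k\delta_k^\top\preceq M_0\preceq\Sigma$. These facts and (14) imply
$$\Lambda_x+\Lambda_\mu\preceq C\,\mathbb E[(1+\Gamma)X_iX_i^\top]\preceq C(L\Sigma+E_1),$$
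$$\Lambda_\xi\preceq C\,\mathbb E[(1+\Gamma)\xi\xi^\top]\preceq C(LM_0+E_2),$$
where $E_1,E_2\succeq0$ have trace at most $4/\lambda$.

Now use the identity $F(z,z')=f(x-\mu,x')+f(\mu,x'-\mu')$, together with (2) and Lemma 9:
$$[\Lambda,\Lambda]_*\le2[\Lambda_\xi,\Lambda_x+\Lambda_\mu]\le CL^2\big([\Sigma,M_0]+1\big)\le CdL^3.$$
By (13), Lemma 8 applies to $\sqrt{K/24}\,\Delta_k$. Since $d\le\sqrt\lambda$, we conclude from (9) that
$$\big|\mathbb E\,[\Delta_k,\Delta_k]_*\big|\le\frac{CL^{3/2}d\sqrt\lambda}K\le\frac{CL^{3/2}\lambda}K\le C\eta_n.$$
This proves Proposition 2. ∎

## Appendix: Proof of Lemma 3

For a bounded input, the scalar MMSE is smooth on $[0,\infty)$. If the input has mean zero and variance one, then
$$\operatorname{mmse}(\gamma)=1-\gamma+\tfrac12\big(2-(\mathbb EV^3)^2\big)\gamma^2+O(\gamma^3)$$
as $\gamma\to0$ [18]. Since $\psi'=\frac12(1-\operatorname{mmse})$, the function $\psi$ is convex with $0\le\psi'\le\frac12$, and
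$$\psi(0)=\psi'(0)=0,\qquad\psi''(0)=\tfrac12,\qquad\psi'''(0)=\tfrac18>0.$$

The function $2\psi(\gamma)/\gamma^2=\int_0^12(1-u)\psi''(u\gamma)\,du$ extends continuously to $\gamma=0$ and vanishes at infinity, so it attains its maximum. This maximum is strictly below $\sup\psi''$, because $\psi''(0)<\sup\psi''$. Choose $s$ so that
$$\frac12\le\max_\gamma\frac{2\psi(\gamma)}{\gamma^2}<\frac1{4s}<\sup_\gamma\psi''(\gamma).$$
Then $s<1/2$. The function $w(\gamma)=\psi(\gamma)-\gamma^2/(8s)$ is not concave, and its unique maximizer is $0$.

The maximizers in the definition of $\phi(r)$ are those of $w(\gamma)+r\gamma/(4s)$, and they lie in $[r,r+2s]$. Suppose that the maximizer were unique for every $r\ge0$. It would then be continuous in $r$, start at $0$, and tend to infinity. So $w$ would have a supporting line from above at every point and would be concave, which is a contradiction.

Hence some $r_*>0$ has two distinct maximizers $\gamma_1,\gamma_2\ge r_*$. The slopes $\psi'(\gamma_j)=(\gamma_j-r_*)/(4s)$ are distinct. For $r\ge0$, choose $\gamma=\gamma_j+r-r_*$ and use the convexity of $\psi$ to get
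$$\phi(r)\ge\phi(r_*)+\psi'(\gamma_j)(r-r_*),\qquad j=1,2.$$
The maximum of these two bounds has the required form. ∎
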